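# Optimal inapproximability of the relative regret in scheduling with polyhedral data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider combinatorial optimization problems whose objective function parameters range over a polytope given by linear inequalities. Averbakh (2005) conjectured that in this setting the worst-case relative regret of a fixed solution is NP-hard to compute for the spanning tree, shortest path, assignment and total flow-time scheduling problems. We prove the conjecture. For the three network problems, an elementary reduction rules out every approximation factor $2^{\mathrm{poly}(n)}$ unless P = NP, where $n$ is the number of edges.

The main result concerns scheduling $n$ jobs on one machine, where the worst-case ratio to the optimum always lies between 1 and $n$. For every fixed $\varepsilon\in(0,1)$, it is strongly NP-hard to distinguish instances where every sequence has ratio at most $1+\varepsilon$ from instances where every sequence has ratio at least $n^{1-\varepsilon}$. Unless NP = RP, no polynomial algorithm finds a sequence with ratio at most $n^{1-\varepsilon}$, even when one with ratio at most $n^{\varepsilon}$ exists. Both scheduling results rest on a reduction that produces a polytope of probability distributions which either contains very sparse points or lies entirely near the uniform distribution.

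*Keywords:* Minmax regret optimization; Relative regret; Polyhedral uncertainty; Scheduling; Hardness of approximation

## 1. Introduction

In *combinatorial optimization with polyhedral data*, the feasible solutions are known, while the vector of objective function parameters (the *scenario*) is only known to satisfy a list of linear inequalities. Interval data are the special case where each inequality involves one parameter. General inequalities can also express dependence between parameters. The *relative regret* criterion judges a solution $X$ by the largest ratio $Z(X)$, over all scenarios, of its cost to the optimal cost.

Averbakh [4] showed that with interval data $Z(X)$ is computable in polynomial time for the minimum spanning tree, shortest path, assignment and total flow-time scheduling problems. He conjectured [4, Section 5.1] that all four computations become NP-hard for a general polyhedron. We know of no earlier proof of this conjecture. The larger question behind it is whether anything useful about the relative regret can still be computed when the parameters are dependent. We show that in the worst case the answer is negative, even for the scheduling problem, whose deterministic version is solved by sorting.

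Most related work deals with the absolute regret. Its evaluation is NP-hard for linear programs with interval costs [5], and ellipsoidal scenario sets are studied in [9]. With interval data, the minmax absolute regret flow-time problem has a 2-approximation algorithm [15]. Recent constant-factor lower bounds for other interval problems are given in [16]. If the vertices of the polytope are listed explicitly, the algorithm of [19], applied to normalized scenarios, minimizes $Z(X)$ for the flow-time problem within a factor of 2.

Scheduling is the difficult case for inapproximability. In a network problem the ratio can be inflated by large weights. In the scheduling problem it never exceeds $n$, and it comes close to $n$ only when a few jobs carry almost all the work. The problem is therefore related to finding sparse vectors. For such problems, almost-polynomial hardness factors were obtained, under quasi-polynomial complexity assumptions, for the support of a solution of a real linear system [1] and for the $\ell_2/\ell_1$ ratio on a subspace [8]. Polynomial factors have recently been obtained over finite fields; see the account in [11]. However, a vector with large support may still have almost all its mass on a few coordinates. To make every sequence nearly optimal, we must force every scenario to be nearly uniform.

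The paper is organized as follows. Section 2 contains definitions and the known results that we use.

In Section 3, we prove the conjecture for the three network problems by a short reduction (Theorem 1).

In Section 4, we prove the main technical result (Theorem 2). It transforms a Boolean circuit into a polytope of probability distributions, described with auxiliary variables. The polytope has very sparse points if the circuit is satisfiable, and only nearly uniform points otherwise. The construction borrows from Kilian [17] the idea of committing to a probabilistically checkable proof by a Merkle tree [20]. In place of cryptographic assumptions we use lossless expanders [13] and linear independence constraints, similar to those of no-signaling proofs [14]. Pseudorandom graphs were used earlier by Umans [23] to obtain hardness factors $n^{1-\varepsilon}$.

In Section 5, we study the scheduling problem. In Section 5.1, we eliminate the auxiliary variables. In Section 5.2, we prove NP-hardness of the gap between $1+\varepsilon$ and $n^{1-\varepsilon}$ (Theorem 3). In Section 5.3, we show that, unless NP = RP, a sequence within a factor $n^{1-\varepsilon}$ of the best one cannot be found in polynomial time (Theorem 4).

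Section 6 contains concluding remarks.

## 2. Preliminaries

Let $A$ be a finite set of feasible solutions, and let $F(s,X)$ be the cost of $X\in A$ under a scenario $s\in\mathbb R^n$. The set of scenarios is a nonempty polytope $P$ of positive vectors. It is given by an explicit list of linear constraints with integer coefficients in $s_1,\dots,s_n$, *without auxiliary variables*. Let

$$F^*(s)=\min_{Y\in A}F(s,Y),\qquad Z(X)=\max_{s\in P}\frac{F(s,X)}{F^*(s)},\qquad z^*=\min_{X\in A}Z(X).$$

The worst-case relative regret of $X$ is $Z(X)-1$. We use the problem names of [4].

**Problem RELREGR($X$):** Compute $Z(X)$.

**Problem RELROB:** Find $X\in A$ that minimizes $Z(X)$.

To approximate a value within a factor $\rho$ means to output a number between the value and $\rho$ times the value. Logarithms are binary. Two probability distributions are *$\eta$-close* if their total variation distance is at most $\eta$. The size of a circuit includes its inputs.

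We use the following known results.

**Fact 1** (PCP theorem [3]). There are a constant $\alpha>0$ and a polynomial-time transformation of Boolean circuits $\varphi$ into 3-CNF formulas $\psi$ with the following properties. A satisfying input of $\varphi$ can be converted in polynomial time into a satisfying assignment of $\psi$. If $\varphi$ is unsatisfiable, every assignment violates at least an $\alpha$ fraction of the clauses of $\psi$.

**Fact 2** ([13, Theorem 3.3]). Let $E$ be an irreducible polynomial of degree $b$ over $\mathbb F_q$, and let $H,L$ be positive integers. For a polynomial $W$ of degree less than $b$ and $r\in\mathbb F_q$, put

$$h_r(W)=\big((W^{H^i}\bmod E)(r)\big)_{i=0}^{L-1}\in\mathbb F_q^L.$$

Call the $q$ pairs $(r,h_r(W))$ the *neighbors* of $W$. Then any $K\le H^L$ distinct polynomials have together at least $(q-(b-1)(H-1)L)K$ neighbors.

If $q$ and $H$ are powers of 2, each $h_r$ is additive, as observed in [10]. In characteristic 2, the polynomial $E$ can be found deterministically in time polynomial in $b$ and $\log q$ [21].

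**Fact 3** ([13, Theorem 1.5]). For $b\ge 2m$ and $\eta>0$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^b\times\{0,1\}^{O(\log(b/\eta))}\to\{0,1\}^m$ with the following property. If $\xi$ takes each value with probability at most $2^{-2m}$ and $\zeta$ is uniform and independent of $\xi$, then $\mathrm{Ext}(\xi,\zeta)$ is $\eta$-close to uniform.

**Fact 4** ([24]). If a polynomial algorithm finds the satisfying input of every circuit (or every 3-CNF formula) that has exactly one, then NP = RP.

**Fact 5** ([12]). Given $K$ distinct points of $\mathbb F^2$, where $\mathbb F$ is a finite field, all polynomials of degree at most $\nu$ that pass through more than $\sqrt{\nu K}$ of them can be listed in time polynomial in $K$ and $|\mathbb F|$.

## 3. Subset-type problems with polyhedral data

In this section, $A$ is the set of spanning trees, source–sink paths or perfect matchings of a graph with $n$ edges, and $F(s,X)=\sum_{e\in X}s_e$.

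**Theorem 1.** *For each of the minimum spanning tree, shortest path and assignment problems, and for every polynomial $p$, the following statements hold.*

(a) *Problem RELREGR($X$) is strongly NP-hard. With binary encoding of the data, it is NP-hard to approximate $Z(X)$ or $z^*$ within $2^{p(n)}$.*

(b) *With binary encoding, no polynomial algorithm always finds $X$ with $Z(X)\le 2^{p(n)}z^*$, unless NP = RP.*

**Proof.** Let $\psi$ be a formula with $\nu$ variables and three literals per clause, and let $\Lambda$ be a positive integer. Consider the vectors $y\in[0,1]^\nu$ for which the literal values ($y_i$ or $1-y_i$) in each clause sum to at least 1. The vector $(\frac12,\dots,\frac12)$ is one of them.

For each $i$, introduce two alternatives, 0 and 1, with weights $1+\Lambda y_i$ and $1+\Lambda(1-y_i)$. These weights range over an explicitly described polytope. A *selection* $X\in\{0,1\}^\nu$ of alternatives costs $\nu+\Lambda\|y-X\|_1$.

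If every $y_i$ is at distance less than $1/3$ from $\{0,1\}$, then rounding $y$ gives an optimal selection, and this selection satisfies $\psi$. Otherwise the optimal cost is at least $\nu+\Lambda/3$, and every selection has ratio at most $3\nu$. Also, if $y$ is a satisfying assignment, every $X\ne y$ has ratio at least $\Lambda/\nu$.

For (a), add a variable that occurs in no clause. Then all selections have $Z\le3\nu$ if $\psi$ is unsatisfiable, and all have $Z\ge\Lambda/\nu$ otherwise. For (b), let $\psi$ have exactly one satisfying assignment. This assignment has $Z\le3\nu$, and every other selection has $Z\ge\Lambda/\nu$.

It remains to represent selections in graphs.

- For paths, use a chain of 4-cycles. Both edges on a side of a cycle receive the weight of the corresponding alternative.
- For assignments, use $\nu$ blocks $K_{2,2}$. Both edges of a perfect matching of a block receive the weight of the corresponding alternative. Edges between blocks have a fixed weight larger than $2\nu(1+\Lambda)$.
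- For trees, use a chain of triangles, each formed by the two alternatives and an edge of weight 1.

In each case, any other feasible solution can be replaced by a selection that is no more expensive under any scenario. The ratios of selections are unchanged in the first two cases and decrease by a factor of at most 2 in the third. Taking $\Lambda=7\nu^2$ gives strong NP-hardness. Taking $\Lambda>6\nu^2\,2^{p(n)}$ and using Fact 4 gives the remaining statements. □

## 4. Polytopes that have sparse points or only nearly uniform points

### 4.1. Systems and their products

A *system* on a finite set $I$ is a list of linear constraints in *main* variables $x_i$, $i\in I$, and *auxiliary* variables $y_j$. The list includes $\sum_i x_i=1$ and bounds all variables between 0 and 1. Coefficients are integers written in unary. The $x$-parts of the solutions are called the *points* of the system. They are probability distributions on $I$.

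Suppose that the constant terms of a system are multiplied by a new variable $\lambda\in[0,1]$. For $\lambda>0$, the solutions are the $\lambda$-multiples of the original solutions. For $\lambda=0$, the only solution is zero. Using multipliers with sum 1, we can thus describe the convex hull of the points of several systems by one system of polynomial size [6].

The next operation is a variant of the recursive gap amplification in [2]. Let $c\ge1$, and let a system $G_b$ on $I$ be given for every word $b$ over $I$ of length less than $c$. Their *product* consists of the distributions on $I^c$ such that, for every proper prefix $b$ of positive probability, the conditional distribution of the next letter is a point of $G_b$.

**Lemma 1.** *Let $|I|\ge2$, and let each $G_b$ have at most $V$ variables.*

(a) *The product is the set of points of a system with at most $|I|^cV$ auxiliary variables, which can be constructed in polynomial time from the systems $G_b$.*

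(b) *Suppose that all points of $G_b$, and of $G_{b'}$ for every extension $b'$ of $b$, are $\eta$-close to uniform. Then, for every distribution in the product that gives $b$ positive probability, the conditional distribution of the letters after $b$ is $c\eta$-close to uniform.*

**Proof.** For (a), introduce a variable $x_b$ for the probability of each prefix, with $x_\emptyset=1$. Impose $G_b$, with multiplier $x_b$, on the variables $x_{bi}$, $i\in I$. For (b), couple the letters one at a time with independent uniform letters. Each step fails with probability at most $\eta$. □

The rest of this section proves the following result. Addition in $\{0,1\}^m$ is modulo 2.

**Theorem 2.** *There is an absolute integer constant $C$ with the following property. Fix an integer $\kappa\ge1$, and let $N$ be sufficiently large in terms of $\kappa$. Let $\varphi$ be a circuit of size at most $N$, and let $m$ be an integer with $\log N\le m\le\log^2N$. Put $I=\{0,1\}^m$ and $M=2^m$. One can deterministically construct*

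- *in time $M^{C\kappa}$, a system $G(\varphi)$ on $I$ that has at least one point, and*
- *in time $N^{C\kappa}$, a nonempty list $\Gamma(\varphi)$ of circuits mapping inputs of $\varphi$ to $I$,*

*such that the following statements hold.*

(a) *If $\varphi(w)=1$ and $\sigma\in I$, then the distribution of $\gamma(w)+\sigma$, for $\gamma$ uniform in $\Gamma(\varphi)$, is a point of $G(\varphi)$.*

(b) *If $\varphi$ is unsatisfiable, every point of $G(\varphi)$ is $2^{-\kappa}$-close to uniform.*

The points in (a) have support at most $N^{C\kappa}$, and this bound does not depend on $M$.

The idea of the proof is as follows. Suppose that the input of a suitable hash function is independent of its seed and that the output falls in a prescribed small set. Then the input can almost always be recovered from the output. A hash tree whose root is concentrated on few values therefore determines an assignment, which can be tested by Fact 1.

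Two size requirements conflict here. A binary tree has a small linear description, but a separate seed for each level makes the support in (a) superpolynomial. A very wide tree needs fewer seed bits, but the inputs of its nodes are too long to tabulate. We use a wide tree and attach a binary tree to each of its nodes. All the binary trees share the same seeds.

### 4.2. Hash functions

Let $\psi$ be obtained from $\varphi$ by Fact 1. A *test* $\tau$ is a tuple of $\lceil(\kappa+2)/\alpha\rceil$ clauses of $\psi$. It reads $Q=3\lceil(\kappa+2)/\alpha\rceil$ variables, counted with repetitions. If $\varphi$ is unsatisfiable, any fixed assignment satisfies all clauses of a uniformly random test with probability at most $2^{-\kappa-2}$.

Let $d$ be the least integer such that $2^{d^2}$ is at least $N$ and at least the number of variables of $\psi$. Then $d^2=\Theta(\log N)$. Put

$$B=2^d,\quad H=B^5,\quad q=B^{10},\quad \delta=B^{-2},\quad L=8d+4+\left\lceil\frac{2m}{5d}\right\rceil,\quad \Sigma=\mathbb F_q^L.$$

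Elements of $\Sigma$ are called *labels*. We identify the bits 0 and 1 with two distinct labels. Since $\log N\le m\le d^4$, for large $N$ we have

$$L\le B,\qquad Q+1\le q,\qquad H^L\ge q^{4d+2}M^2,\qquad |\Sigma|=M^{O(1)}.\tag{1}$$

Fact 2 with $b=BL$ gives additive maps $h_r:\Sigma^B\to\Sigma$, $r\in\mathbb F_q$. Since $bHL\le B^8=\delta q$, any $K\le H^L$ vectors have at least $(1-\delta)qK$ neighbors. A pair of labels is regarded as a vector of $\Sigma^B$ by appending zeros.

The following consequence of lossless expansion is closely related to the invertible functions of [7].

**Lemma 2.** *For every nonempty $T\subseteq\Sigma$ with $q|T|\le H^L$, there is a map $D:\mathbb F_q\times T\to\Sigma^B$ such that, for uniform $r$ and every random vector $W$ independent of $r$,*

$$\Pr\big[h_r(W)\in T\text{ and }D(r,h_r(W))\ne W\big]\le2\delta.$$

**Proof.** Call $W$ *frequent* if $h_r(W)\in T$ for more than $2\delta q$ values of $r$. Let $K=q|T|$. If there were $K$ frequent vectors, they would have at most $K+(1-2\delta)qK<(1-\delta)qK$ neighbors, a contradiction. Hence there are fewer than $H^L$ frequent vectors.

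By Hall's theorem, we can assign to the frequent vectors pairwise disjoint sets, each consisting of $(1-\delta)q$ neighbors of its vector. Let $D(r,a)$ be the vector to which $(r,a)$ is assigned, or zero if there is none. For a fixed $W$, the probability in the statement is at most $\delta$ if $W$ is frequent and at most $2\delta$ otherwise. Averaging over $W$ completes the proof. □

### 4.3. Strategies and their linear programming formulation

Let $\Omega$ be the set of all tuples

$$\omega=(\tau;\ r_1,\dots,r_d;\ \rho_1,\dots,\rho_d;\ t_1,\dots,t_d),$$

where $\tau$ is a test and the other coordinates belong to $\mathbb F_q$. Since $q^{3d}=2^{30d^2}$, we have $|\Omega|=N^{O(\kappa)}$. We write $r=(r_1,\dots,r_d)$ and $\rho=(\rho_1,\dots,\rho_d)$.

Fix $\omega$. The *fingerprint* of $W\in\Sigma^B$ is computed on a complete binary tree. Layer 0 is $W$. For $k=1,\dots,d$, layer $k$ is obtained by splitting layer $k-1$ into consecutive pairs and applying $h_{\rho_k}$ to each pair. The single label of layer $d$ is the fingerprint.

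Give the variables of $\psi$ distinct addresses $(j_1,\dots,j_d)\in\{1,\dots,B\}^d$. An *opening* of such a variable consists of a bit $a_0$ and vectors $W_1,\dots,W_d\in\Sigma^B$ such that, with $a_\ell=h_{r_\ell}(W_\ell)$,

$$W_\ell[j_\ell]=a_{\ell-1},\qquad \ell=1,\dots,d.\tag{2}$$

Let $f_\ell$ be the fingerprint of $W_\ell$, and define

$$g_0=0,\qquad g_\ell=h_{t_\ell}(g_{\ell-1},f_\ell),\qquad \ell=1,\dots,d.$$

A *transcript* for $\omega$ consists of $Q$ openings, one for each variable read by $\tau$. They must have the same top label $a=a_d$, and their bits must satisfy the clauses of $\tau$. The *output* of the transcript is the element of $\Sigma^{Q+1}$ formed by $a$ and the $Q$ labels $g_d$.

A *strategy* assigns to every $\omega\in\Omega$ a probability distribution on the transcripts for $\omega$, subject to the conditions below. We say that a quantity *ignores* a coordinate of $\omega$ if its distribution stays the same when only that coordinate is changed. For each of the $Q$ openings and all $\ell,k$, we require:

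- (N1) the pair $(g_{\ell-1},f_\ell)$ ignores $t_\ell$;
- (N2) each individual pair to which $h_{\rho_k}$ is applied in computing $f_\ell$ ignores $\rho_k$;
- (N3) the label $f_\ell$ ignores $r_\ell$;
- (N4) the label $a$ ignores $\tau$.

The *output distribution* of a strategy is obtained by drawing $\omega$ uniformly and then drawing a transcript. In this experiment, if a quantity ignores a coordinate, then that coordinate is independent of the tuple formed by the quantity and all the other coordinates.

**Lemma 3.** *The output distributions of strategies are the points of a system that can be constructed in time $M^{O(\kappa)}$.*

**Proof.** Fix $\omega$. For each opening, take the $d$ binary trees that compute $f_1,\dots,f_d$. For $\ell\ge2$, make the root of tree $\ell-1$ the only child of leaf $j_\ell$ of tree $\ell$. Make the $Q$ remaining roots the children of a new top node. This gives one rooted tree with $O(QdB)$ nodes.

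The *content* of a node of tree $\ell$ consists of:

- its label in the fingerprint computation;
- the label $h_{r_\ell}(W')$, where $W'$ agrees with $W_\ell$ on the leaves of tree $\ell$ below the node and is zero elsewhere;
- the label $g_{\ell-1}$ and the bit $a_0$, if the node lies on the path from leaf $j_\ell$ to the root of tree $\ell$.

In particular, the root of tree $\ell$ has content $(f_\ell,a_\ell,g_{\ell-1},a_0)$. By additivity of $h_{r_\ell}$ and by (2), the content of a node with children is a known function of their contents. Transcripts correspond to the choices of contents at the childless nodes for which the tuple below the top node is *admissible*, that is, has equal top labels and bits that satisfy $\tau$.

For each node with children, introduce a probability vector on the tuples of contents of its children. At the top node, allow only admissible tuples. For each childless node, introduce a probability vector on its possible contents. For each edge, require that the vectors at its two ends induce the same distribution of the content of the child. These are linear constraints.

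Every distribution on transcripts gives a solution. Conversely, given a solution, sample the tuple at the top node and proceed downwards, sampling at each node conditionally on its already chosen content. This produces a random transcript with the prescribed distribution at every node.

The output and each quantity in (N1)–(N4) are functions of the tuple at a single node. Thus, after taking these variables for all $\omega$, conditions (N1)–(N4) and the definition of the output distribution are linear equations. Each node has at most $(2|\Sigma|^3)^Q=M^{O(\kappa)}$ variables, which gives the time bound. □

### 4.4. Properties of output distributions

**Lemma 4.** *Every satisfying assignment $\pi$ of $\psi$ defines a strategy with a single transcript for each $\omega$. Its output is computable from $\pi$ and $\omega$ in time $N^{O(1)}$.*

**Proof.** Write $\pi$ at the leaves of the complete $B$-ary tree of depth $d$, using zeros at unused addresses. Here $j_\ell$ specifies the child taken at height $\ell$. Label each node of height $\ell$ by applying $h_{r_\ell}$ to the labels of its children. Open a variable by letting $W_\ell$ be the vector of labels of the children of its ancestor of height $\ell$.

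The vector $W_\ell$ depends only on $\tau,r_1,\dots,r_{\ell-1}$. Layer $k-1$ of its fingerprint computation depends in addition only on $\rho_1,\dots,\rho_{k-1}$. This gives (N2) and (N3). Neither $g_{\ell-1}$ nor $f_\ell$ involves $t_\ell$, which gives (N1). The root label depends only on $r$, which gives (N4). □

**Lemma 5.** *If $\varphi$ is unsatisfiable, then for every strategy and every $S\subseteq\Sigma^{Q+1}$ with $|S|\le M^2$, the output belongs to $S$ with probability at most $2^{-\kappa-1}$.*

**Proof.** Assume $S\neq\emptyset$, and let $T_0$ be the set of labels that occur in elements of $S$. For $j=0,\dots,2d-1$, let $D_j$ be the map of Lemma 2 for $T_j$. Let $T_{j+1}$ consist of $T_j$ and all labels that occur in values of $D_j$. Then $|T_0|\le qM^2$ and

$$|T_{j+1}|\le(1+qB)|T_j|\le q^2|T_j|.$$

By (1), Lemma 2 applies at every step. These sets and maps do not depend on $\omega$.

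We define two decoding procedures.

*Decoding a fingerprint.* For $f\in T_d$, put $f$ in layer $d$ of a binary tree. For $k=d,\dots,1$, obtain layer $k-1$ by replacing each label $v$ of layer $k$ with the first two labels of $D_{2d-k}(\rho_k,v)$. This is well defined, since by induction the labels of layer $k$ lie in $T_{2d-k}$. Denote layer 0 by $U(\rho,f)$. For $f\notin T_d$, put $U(\rho,f)=0$.

*Decoding an assignment.* For $a\in T_0$ and an address $(j_1,\dots,j_d)$, put

$$\hat a_d=a,\qquad \hat a_{\ell-1}=D_{d-\ell}(r_\ell,\hat a_\ell)[j_\ell],\qquad \ell=d,\dots,1.$$

Give the variable the value $\hat a_0$ if this is a bit, and 0 otherwise. This defines an assignment $\pi_{r,a}$. For $a\notin T_0$, let $\pi_{r,a}$ be the zero assignment.

Now draw $\omega$ and a transcript. For each opening and each $\ell$, consider the following *failures*.

1. We have $g_\ell\in T_{d-\ell}$, but $D_{d-\ell}(t_\ell,g_\ell)\ne(g_{\ell-1},f_\ell)$.
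2. A label $v$ in a layer $k\ge1$ of the computation of $f_\ell$ lies in $T_{2d-k}$, but $D_{2d-k}(\rho_k,v)$ is not the pair from which $v$ was computed. There are $B-1$ events of this kind.
3. For $\widehat W_\ell=U(\rho,f_\ell)$, we have $h_{r_\ell}(\widehat W_\ell)\in T_{d-\ell}$, but $D_{d-\ell}(r_\ell,h_{r_\ell}(\widehat W_\ell))\ne\widehat W_\ell$.

In each event, the hashed vector is independent of the seed. For the first two kinds this follows from (N1) and (N2). For the third, (N3) shows that $(\rho,f_\ell)$, and hence $\widehat W_\ell$, is independent of $r_\ell$. By Lemma 2, the probability that some failure occurs is at most

$$2\delta Qd(B+1)\le2^{-\kappa-2}$$

for large $N$.

Suppose that the output lies in $S$ and that no failure occurs. Consider any opening. Since $g_d\in T_0$, the absence of failures of the first kind gives, by downward induction, $g_\ell\in T_{d-\ell}$ and $f_\ell\in T_d$ for all $\ell$. The absence of failures of the second kind then gives $\widehat W_\ell=W_\ell$.

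Since $a_d\in T_0$, the absence of failures of the third kind gives, again by downward induction,

$$a_\ell\in T_{d-\ell},\qquad W_\ell=D_{d-\ell}(r_\ell,a_\ell).$$

By (2), the opened bit is the value of the variable in $\pi_{r,a}$. This holds for all $Q$ openings, so $\pi_{r,a}$ satisfies every clause of $\tau$.

By (N4), the pair $(r,a)$ is independent of $\tau$. Hence $\pi_{r,a}$ satisfies every clause of $\tau$ with probability at most $2^{-\kappa-2}$. Adding the probability of failure proves the lemma. □

**Proof of Theorem 2.** Encode outputs as bit strings, and take the map $\mathrm{Ext}$ of Fact 3 with $\eta=2^{-\kappa-1}$. For an output $\xi$, an independent uniform seed $\zeta$ and $\sigma\in I$, the distribution of $\mathrm{Ext}(\xi,\zeta)+\sigma$ is a linear function of the output distribution.

Let $G(\varphi)$ describe the convex hull of all these distributions, over all strategies and all $\sigma$, together with the uniform distribution. By Lemma 3 and Section 4.1, it can be constructed in time $M^{O(\kappa)}$.

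Let $\Gamma(\varphi)$ contain one circuit for each pair $(\omega,\zeta)$. This circuit converts $w$ into an assignment by Fact 1, computes the output as in Lemma 4, and applies $\mathrm{Ext}(\cdot,\zeta)$. The list can be constructed in time $N^{O(\kappa)}$, because labels have only $O(\log^2N)$ bits. Statement (a) follows from Lemma 4.

For (b), consider any output distribution. Fewer than $M^2$ outputs have probability above $M^{-2}$, and by Lemma 5 their total probability is at most $2^{-\kappa-1}$. Since $|\Sigma|\ge M^2$, the excess can be redistributed so that no probability exceeds $M^{-2}$. By Fact 3, $\mathrm{Ext}(\xi,\zeta)$ is therefore $2^{-\kappa}$-close to uniform. Shifts and convex combinations preserve this property. □

## 5. Total flow-time scheduling problem

Let $n$ jobs be processed on one machine, and let a scenario $s$ specify their processing times. For a sequence $X$, let $p_X(j)$ be the position of job $j$ counted from the end. The total flow time is

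$$F(s,X)=\sum_j p_X(j)\,s_j.$$

It lies between $\sum_js_j$ and $n\sum_js_j$, so $1\le Z(X)\le n$.

We apply $F$ and $F^*$ to all nonnegative vectors. The function $F^*$ is concave, and an optimal sequence orders the jobs by nondecreasing processing times. For a probability vector $x$ on the jobs, we have the following bounds.

- (F1) If $x$ has at most $K$ nonzero coordinates, then $F^*(x)\le K$.
- (F2) If $x$ is $\theta$-close to uniform, then $|F(x,X)-(n+1)/2|\le\theta n$ for every $X$.
- (F3) If $x$ is supported on a set of $K$ jobs and is $\frac14$-close to uniform on this set, then $F^*(x)\ge K/4$.

The last bound follows by applying (F2) to these $K$ jobs, which can be scheduled last.

### 5.1. From systems to scheduling instances

Fix $\varepsilon\in(0,1)$. Choose integers $\kappa$ and $c$ such that

$$c=\lceil6(C\kappa+2)/\varepsilon\rceil,\qquad c\,2^{-\kappa}\le\varepsilon/20.\tag{3}$$

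This is possible because $C$ is an absolute constant.

Consider a product, on $I^c$, of systems given by Theorem 2 with a common value of $m$. By Lemma 1, it has at most $M^{c+C\kappa}$ auxiliary variables. Put $R=M^{C\kappa+1}$, and create the following jobs.

- For each word $v\in I^c$, there are $R$ *main jobs*, each with processing time $1+n^3x_v$.
- For each auxiliary variable $y_j$, there is one *auxiliary job* with processing time $1+y_j$.

Here $n$ is the total number of jobs, so

$$RM^c\le n\le(1+1/M)RM^c.\tag{4}$$

Every variable of the system is an affine function of one processing time. Substituting these functions, and equating the processing times of jobs of the same word, gives a nonempty polytope $P\subseteq[1,n^3+1]^n$ described without auxiliary variables. Its size and its coefficients are polynomial in $M$.

For a point $x$ of the product, let $\tilde x$ be the probability vector equal to $x_v/R$ on each job of the word $v$ and to zero on auxiliary jobs. A corresponding scenario has the form $s=n^3R\,\tilde x+e$ with $1\le e_j\le2$. For every $X$ we have $F(e,X)\le2n^2$ and $F(\tilde x,X)\ge1$. Consequently,

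$$\left(1+\frac2n\right)^{-1}\frac{F(\tilde x,X)}{F^*(\tilde x)}\le\frac{F(s,X)}{F^*(s)}\le\left(1+\frac2n\right)\frac{F(\tilde x,X)}{F^*(\tilde x)}.\tag{5}$$

### 5.2. Computing the worst-case relative regret

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following two cases of the total flow-time problem with a polytope of scenarios:*

(a) *every sequence $X$ has $Z(X)\ge n^{1-\varepsilon}$;*

(b) *every sequence $X$ has $Z(X)\le1+\varepsilon$.*

*This holds even if all coefficients and processing times are bounded by a polynomial in $n$.*

**Proof.** Let $\varphi$ be a circuit of size at most $N$, where $N$ is sufficiently large in terms of $\varepsilon$. Put $m=cC\kappa\lceil\log N\rceil$. Then $M$ is polynomial in $N$, and $|\Gamma(\varphi)|^c\le M$. Apply the construction of Section 5.1 with $G_b=G(\varphi)$ for all $b$.

Suppose that $\varphi(w)=1$. For $\sigma=(\sigma_1,\dots,\sigma_c)\in I^c$, let $x^\sigma$ be the distribution of

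$$(\gamma_1(w)+\sigma_1,\dots,\gamma_c(w)+\sigma_c),$$

where the $\gamma_i$ are independent and uniform in $\Gamma(\varphi)$. This is a point of the product. The vector $\tilde x^\sigma$ has at most $MR=M^{C\kappa+2}\le n^{\varepsilon/6}$ nonzero coordinates, so $F^*(\tilde x^\sigma)\le n^{\varepsilon/6}$ by (F1).

The average of $\tilde x^\sigma$ over $\sigma$ is uniform on the main jobs, of which there are at least $n/2$. Hence for every $X$ there is a $\sigma$ with $F(\tilde x^\sigma,X)\ge n/4$. By (5),

$$Z(X)\ge n^{1-\varepsilon/6}/8\ge n^{1-\varepsilon}.$$

Suppose now that $\varphi$ is unsatisfiable. By Lemma 1(b), (3) and (4), every $\tilde x$ is $\theta$-close to uniform on all $n$ jobs, where $\theta=\varepsilon/20+1/M\le\varepsilon/10$. By (F2) and (5), every sequence satisfies

$$Z(X)\le\left(1+\frac2n\right)\frac{1+\varepsilon/5}{1-\varepsilon/5}\le1+\varepsilon.\qquad\square$$

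**Corollary 1.** *For the total flow-time problem with a polytope of scenarios and every fixed $\varepsilon\in(0,1)$, it is strongly NP-hard to approximate $Z(X)$ or $z^*$ within $n^{1-\varepsilon}$.*

The exponent 1 is optimal, since $1\le Z(X)\le n$. Theorems 1 and 3 together prove the conjecture of [4].

### 5.3. Minimizing the worst-case relative regret

Theorem 3 leaves open the possibility of finding a good sequence without being able to evaluate it. The next theorem excludes this as well. Its last step uses polynomial reconstruction together with Fact 4, following Sivakumar [22].

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Unless NP = RP, no polynomial algorithm finds a sequence $X$ with $Z(X)\le n^{1-\varepsilon}$ for all polyhedral instances with $z^*\le n^\varepsilon$.*

**Proof.** Suppose that such an algorithm exists. Let $\varphi$ be a circuit of size at most $N_0$, with $\nu$ inputs and exactly one satisfying input $w^*$. We may assume that $N_0$ is large. By Fact 4, it suffices to find $w^*$ in polynomial time.

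*The instances.* Put $N_{j+1}=N_j^{C\kappa+2}$ and $m=c\lceil\log N_c\rceil$. Then $M$ is polynomial in $N_0$, $N_c^c\le M$, and $\log N_j\le m\le\log^2N_j$ for $j\le c$. Identify $I$ with the field of order $M$, and put $\chi_w(t)=\sum_{i=1}^\nu w_it^i$.

For $u=(u_1,\dots,u_c)\in I^c$, define circuits $\varphi_b$ for all words $b$ of length at most $c$. Let $\varphi_\emptyset=\varphi$. If $|b|=j<c$, apply Theorem 2 to $\varphi_b$ with size bound $N_j$. For $i\in I$, let $\varphi_{bi}$ accept $w$ if and only if

$$\varphi_b(w)=1\quad\text{and}\quad i=\gamma(w)+\chi_w(u_{j+1})\ \text{ for some }\gamma\in\Gamma(\varphi_b).$$

This circuit has size at most $N_{j+1}$. Let $P_u$ be the instance of Section 5.1 for the systems $G_b=G(\varphi_b)$.

Call $b$ *live* if $\varphi_b(w^*)=1$, and *dead* otherwise. If $b$ is dead, then $\varphi_b$ is unsatisfiable, and so are the circuits of all its extensions. A live word has at most $N_c$ live one-letter extensions, so there are at most $M$ live words of each length.

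*A good sequence exists.* Define the *depth* of a main job as the length of the longest live prefix of its word. Let $X_0$ process the auxiliary jobs first, and then the main jobs by nondecreasing depth. A job of depth $j$ is among the last $RM^{c-j+1}$ jobs.

Every point $x$ of the product is a convex combination of its conditional distributions $x^b$, where $b$ is either a shortest dead prefix or a live word of length $c$.

In the first case, let $|b|=j+1$. By Lemma 1(b) and (3), the vector $\tilde x^b$ is $\frac14$-close to uniform on the $K=RM^{c-j-1}$ jobs whose words begin with $b$. These jobs have depth $j$. Thus $F(\tilde x^b,X_0)\le M^2K$, while $F^*(\tilde x^b)\ge K/4$ by (F3). In the second case, the same bounds hold with $K=R$.

Concavity of $F^*$ gives $F(\tilde x,X_0)\le4M^2F^*(\tilde x)$. By (5), $z^*\le8M^2\le n^\varepsilon$.

*A good sequence locates the live words.* Let $X$ be the sequence returned for $P_u$. Define $x^*$ by following each live prefix $b$ of length $j<c$ with the letter $\gamma(w^*)+\chi_{w^*}(u_{j+1})$, where $\gamma$ is uniform in $\Gamma(\varphi_b)$. By Theorem 2(a), $x^*$ is a point of the product. Its support is the set of live words of length $c$, and each of them has probability at least $1/M$.

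By (F1) and (5), $F(\tilde x^*,X)\le2MRn^{1-\varepsilon}$. Hence, by (3) and (4), the position from the end of each job of a live word is at most

$$2M^2R^2n^{1-\varepsilon}\le4M^{3C\kappa+5}M^{c(1-\varepsilon)}\le M^{c(1-\varepsilon/2)}.$$

From $X$ we therefore obtain a set $S_u\subseteq I^c$ of at most $M^{c(1-\varepsilon/2)}$ words that contains every live word of length $c$. Compute $S_u$ for all $M^c$ values of $u$.

*Recovering $w^*$.* Call a letter $i$ *popular* for $(u,b)$ if some words of $S_u$ begin with $b$, and at least an $M^{-(1-\varepsilon/2)}$ fraction of them continue with $i$. Each pair $(u,b)$ has at most $M^{1-\varepsilon/2}$ popular letters.

Let $v(u)$ be the live word of length $c$ obtained by always using the first circuit of $\Gamma(\varphi_b)$. The $c$ fractions along $v(u)$ have product $1/|S_u|$, so at least one letter of $v(u)$ is popular for its prefix. By averaging, there are an index $j$ and values of all $u_i$, $i\ne j$, such that the $j$th letter is popular for at least $M/c$ values of $u_j$.

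The prefix $b$ of $v(u)$ of length $j-1$, and the circuit $\varphi_b$, depend only on $u_1,\dots,u_{j-1}$. The $j$th letter thus equals $\chi_{w^*}(u_j)+\sigma$, where $\sigma$ does not depend on $u_j$.

Consider all pairs $(u_j,i)$ with $i$ popular for $(u,b)$. There are at most $M^{2-\varepsilon/2}$ of them, and the polynomial $\chi_{w^*}+\sigma$ passes through at least $M/c$. Since $M^{\varepsilon/2}\ge N_0^{c\varepsilon/2}>c^2\nu$, the algorithm of Fact 5 lists this polynomial. Its nonconstant coefficients give $w^*$.

It remains to try the polynomially many choices of $j$, $b$ and $(u_i)_{i\ne j}$, and to check every candidate on $\varphi$. □

Applying Theorem 4 with $\varepsilon/2$ in place of $\varepsilon$, we obtain

**Corollary 2.** *Unless NP = RP, Problem RELROB for the total flow-time problem with a polytope of scenarios has no polynomial algorithm with approximation factor $n^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1)$. Every sequence achieves the factor $n$.*

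## 6. Some concluding remarks

### 6.1. Minimizing entropy

Theorem 2 also applies to other measures of concentration. Minimizing the Shannon entropy over a polytope is known to be NP-hard [18]. A distribution that is $\eta$-close to uniform on $M$ elements has entropy at least $(1-\eta)\log M-1$. Choose $\kappa$ large, and then let $m$ be a large multiple of $\lceil\log N\rceil$. It follows that for every fixed $\varepsilon\in(0,\frac12)$ and for polytopes described with auxiliary variables, it is NP-hard to distinguish minimum entropy at most $\varepsilon\log M$ from minimum entropy at least $(1-\varepsilon)\log M$.

### 6.2. Limits of the results

The bound $1+\varepsilon$ in Theorem 3(b) cannot be replaced by 1 unless P = NP. Indeed, $Z(X)=1$ if and only if each job of $X$ is no longer than its successor throughout $P$, and this can be checked by $n-1$ linear programs. We do not know whether the bound can be replaced by $1+n^{-\beta}$ for some $\beta=\beta(\varepsilon)>0$.

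The degree of the polynomial in our reductions depends on $\varepsilon$, and the polytopes use many constraints that link different jobs. The results therefore do not exclude good algorithms for structured scenario sets, such as a box with a fixed number of additional constraints.
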